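# A Sharp Lower Bound for the Gain of Nonparametric Spatial Prediction over Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly stationary, square integrable random field on $\mathbb Z^N$, $N\ge2$. Assume that its covariance is absolutely summable against a positive power of the lag, has a positive spectral density, and is not carried by a proper sublattice. Let $\gamma$ be the reduction in mean squared error obtained by using the conditional expectation instead of kriging at a missing site. We show that, for small $\gamma$, each finite-dimensional law of the field is within Wasserstein distance $C/\sqrt{\log(1/\gamma)}$ of a Gaussian scale mixture, where $C$ depends only on the covariance and the sites. This order is attained for every such covariance. No mixing, Markov or higher moment condition is needed. Under geometric mixing and a stretched exponential moment, we also bound $\gamma$ below by a constant times the power $2+\varepsilon$ of any given cumulant of order at least three.

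*Index Terms* — Spatial prediction, Kriging, Random fields, Stability of characterizations.

*AMS Classification*: 62M30, 62M20, 60G60, 62E10.

## 1 Introduction

Kriging predicts an unobserved value of a random field by the best linear combination of the observed ones. It requires only the covariance, and it is optimal for Gaussian fields. Nonparametric spatial prediction aims at the conditional expectation itself. Biau and Cadre [2] estimate it on a lattice by a kernel method, from a bounded vicinity of the missing site, and prove consistency and asymptotic normality. Their work leaves a prior question open. If the field is not Gaussian, must this target be better than kriging, and by how much?

In time series forecasting there need be no gain. A causal autoregression with independent, centered innovations has a linear optimal forecast, whatever the law of the innovations. In space, however, each site is predicted from all sides, and the predictors at different sites constrain one another. We determine the strength of this constraint. For a fixed covariance satisfying (**H1**) and (**H2**) below, *the smallest possible gain among stationary fields at distance at least $\delta$ from the Gaussian scale mixtures lies between $e^{-C/\delta^2}$ and $e^{-c/\delta^2}$ as $\delta\to0$.*

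Earlier work mostly concerns exactly linear regressions. Kagan, Linnik and Rao [10] characterized the normal law in this way for independent samples. Fields with linear regressions are the harnesses of Hammersley [9] and Williams [16]. The closest qualitative result is that of Bryc and Plucińska [5], who obtain Gaussianity of infinite sequences from linear regressions *together with* constant conditional variances (see also Bryc [3], [4]). Logarithmic moduli of stability appear in Sapogov's version of Cramér's theorem [14], and in Calmon, Polyanskiy and Wu [6] for nearly linear estimation of a variable observed in independent Gaussian noise. Here nothing is assumed about conditional variances, and there is no independence. Finally, Bevilacqua and Araya [1] show that kriging is asymptotically efficient for many transformed Gaussian fields under infill asymptotics. We keep the lattice and the covariance fixed, and claim no uniformity in the mesh.

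Let $(Z_i)_{i\in\mathbb Z^N}$ be strictly stationary, with $\mathbf EZ_0=0$, $\mathbf EZ_0^2=1$ and correlation $\varrho(v)=\mathbf EZ_0Z_v$. We write $Z_F=(Z_i)_{i\in F}$, we denote by $\|\cdot\|$ the supremum norm on $\mathbb Z^N$, and we set $B_r=\{v:\|v\|\le r\}$. For $1\le r\le\infty$, the prediction vicinity is $\mathcal V_r=B_r-\{0\}$. The kriging predictor $\hat Z_r$ is the orthogonal projection of $Z_0$ on the closed span of $Z_{\mathcal V_r}$. The *gain* is

$$\gamma_r=\mathbf E(Z_0-\hat Z_r)^2-\mathbf E\big(Z_0-\mathbf E[Z_0|Z_{\mathcal V_r}]\big)^2=\mathbf E\big(\mathbf E[Z_0|Z_{\mathcal V_r}]-\hat Z_r\big)^2. \tag{1.1}$$

Section 2 states the general bound and its optimality. Section 3 treats mixing fields and draws the consequences for the kernel predictor. The main proofs are in Section 4.

## 2 The gain for stationary random fields

### 2.1 Notation and general hypotheses

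Our two hypotheses bear on the correlation only.

(**H1**) For some $\beta\in]0,1]$, one has $\sum_v\|v\|^\beta|\varrho(v)|<\infty$, and the spectral density $f(\omega)=\sum_v\varrho(v)e^{i\langle v,\omega\rangle}$ does not vanish.

(**H2**) The lags $v$ with $\varrho(v)\neq0$ generate the group $\mathbb Z^N$. If $N=1$, then $\varrho$ is not of the form $\varrho(v)=a^{|v|}$.

For $N\ge2$, both hold for the lattice restrictions of the Matérn and Gaussian covariances. The kriging weights may have any signs and infinite range.

Let $G$ be the centered Gaussian field with correlation $\varrho$. If $\Lambda\ge0$ has mean one and is independent of $G$, the field $\sqrt\Lambda\,G$ has correlation $\varrho$ and zero gain. We therefore fix a finite nonempty set $A\subset\mathbb Z^N$, of cardinal $d$, and put

$$\Delta_A=\inf_\Lambda W\big(Z_A,\sqrt\Lambda\,G_A\big).$$

Here $W(U,U')=\sup_\phi|\mathbf E\phi(U)-\mathbf E\phi(U')|$, the supremum being over the functions that are 1-Lipschitz for the Euclidean norm $|\cdot|$.

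### 2.2 The main inequality

**Theorem 2.1** *Assume* (**H1**) *and* (**H2**). *There is a constant $C$, depending only on $\varrho$ and $A$, such that for every strictly stationary field with correlation $\varrho$, every $r\le\infty$ and every $\theta\in]0,1/2]$,*

$$\gamma_r+\frac1r\le\theta\quad\Longrightarrow\quad\Delta_A\le\frac{C}{\sqrt{\log(1/\theta)}}.$$

In particular, with another constant, $\gamma_\infty\ge\exp(-C/\Delta_A^2)$. In the limiting case $\gamma_\infty=0$, every $\Delta_A$ vanishes. Since the laws of $\Lambda$ are tight, the whole field is then a Gaussian scale mixture.

### 2.3 Optimality

**Theorem 2.2** *Assume* (**H1**). *There is $c>0$ such that, for every small enough $\theta>0$, some strictly stationary field with correlation exactly $\varrho$ satisfies*

$$\gamma_\infty\le\theta\quad\text{and}\quad\Delta_A\ge\Delta_{\{0\}}\ge\frac c{\sqrt{\log(1/\theta)}}.$$

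Observe also that, under (**H1**), hypothesis (**H2**) is necessary in Theorem 2.1. If $N=1$ and $\varrho(v)=a^{|v|}$, the symmetric Markov chain on $\{-1,1\}$ has the regression $a(Z_{-1}+Z_1)/(1+a^2)$, hence zero gain. If the lags generate a proper subgroup, multiply $G$ by i.i.d. nonconstant positive factors of mean square one, using one factor for each coset. The gain is again zero. Values in two different cosets are independent and not Gaussian, so their joint law is not rotation invariant, and $\Delta_A>0$ for such a pair $A$.

## 3 Mixing fields and spatial prediction

Mixing removes the random scale. Let $\alpha(t)$ be the supremum of $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|$ over $E\in\sigma(Z_0)$ and $E'\in\sigma(Z_i,\|i\|\ge t)$. We use one of the following conditions, where $a,b,M>0$.

(**H3**) $\mathbf E|Z_0|^{2+a}\le M$ and $\alpha(t)\le Mt^{-a}$.

(**H4**) $\mathbf E\exp(a|Z_0|^b)\le M$ and $\alpha(t)\le Me^{-at}$.

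Condition (**H4**) holds in the geometrically mixing setting of [2]. Constants may now also depend on $a,b,M$.

**Theorem 3.1** *Assume* (**H1**)-(**H3**), *and let $\gamma_r+1/r\le\theta$ with $\theta\in]0,1/2]$. Then $W(Z_A,G_A)\le C/\sqrt{\log(1/\theta)}$ and*

$$\big|\mathbf Ee^{i\langle t,Z_A\rangle}-\mathbf Ee^{i\langle t,G_A\rangle}\big|\le C\theta^c\quad\text{for }|t|\le c\sqrt{\log(1/\theta)}.$$

The fields of Theorem 2.2 satisfy (**H3**) with constants depending only on $\varrho$, so the first bound remains optimal. The second shows that a very small gain is possible only when the departure from normality lies at high frequencies. Departures such as skewness force a much larger gain.

**Theorem 3.2** *Assume* (**H1**), (**H2**) *and* (**H4**). *Fix $\varepsilon>0$, $k\ge3$ and sites $i_1,\dots,i_k$, not necessarily distinct. Then, for a constant $c>0$ that also depends on these data,*

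$$\gamma_\infty\ge c\,|\mathrm{cum}(Z_{i_1},\dots,Z_{i_k})|^{2+\varepsilon}.$$

*For the cumulant $\mathbf EZ_0^3$, the statement is false with any exponent smaller than $2$.*

Under the conditions of Corollary 3.1 in [2], the kernel predictor built on $\mathcal V_r$ converges in probability to $\mathbf E[Z_0|Z_{\mathcal V_r}]$. Let $\mathcal R_r$ be the mean squared error of this limit. We compare it with $\sigma^2=\mathbf E(Z_0-\hat Z_\infty)^2$, the error of kriging with the true covariance and all other sites.

**Corollary 3.1** *Assume* (**H1**) *and* (**H2**). *One has $\mathcal R_r\le\sigma^2-e^{-Cu}$ for all $r\ge e^{Cu}$ in each of the following cases:*

*(i) $\Delta_A>0$ and $u=\Delta_A^{-2}$;*

*(ii)* (**H3**) *holds and $Z_0$ takes a finite number $u$ of values.*

**Proof of Corollary 3.1** In both cases $u$ is bounded below by a positive constant. We claim that $\gamma_r+1/r\ge e^{-C_0u}$. In case (i) this is Theorem 2.1.

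In case (ii), let $\varphi$ be the characteristic function of $Z_0$. The matrix $(\varphi((j-l)/\sqrt u))_{0\le j,l\le u}$ has rank at most $u$, so it is singular. Its Gaussian counterpart is a Toeplitz matrix with symbol

$$\sqrt{2\pi u}\sum_{n\in\mathbb Z}e^{-u(\omega-2\pi n)^2/2}\ge e^{-\pi^2u/2}.$$

Hence $|\varphi(t)-e^{-t^2/2}|\ge e^{-\pi^2u/2}/(u+1)$ for some $|t|\le\sqrt u$, and the claim follows from Theorem 3.1.

We conclude with the identity $\mathcal R_r=\sigma^2+\mathbf E(\hat Z_r-\hat Z_\infty)^2-\gamma_r$ and the bound (4.2) below. ■

## 4 Proofs

### 4.1 Linear prediction and general notation

We write $\|U\|_p$ for the $L_p$ norm of a random variable. The positive constants $c,C$ may change from line to line.

With $f_-=\min f$ and $f_+=\max f$, one has

$$f_-\sum c_i^2\le\Big\|\sum c_iZ_i\Big\|_2^2\le f_+\sum c_i^2. \tag{4.1}$$

By the weighted Wiener lemma [8], (**H1**) implies that the Fourier coefficients $q(v)$ of $1/f$ satisfy $\sum\|v\|^\beta|q(v)|<\infty$. Put $e_i=\sum_vq(v)Z_{i+v}$. Then

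$$\mathbf Ee_iZ_j=\mathbf 1_{(i=j)},\qquad Z_i=\sum_j\varrho(j-i)e_j,\qquad Z_0-\hat Z_\infty=e_0/q(0).$$

Since $\hat Z_r$ is the projection of $\hat Z_\infty$ on the span of $Z_{\mathcal V_r}$, truncating the series gives

$$\|\hat Z_r-\hat Z_\infty\|_2\le Cr^{-\beta},\quad\text{and hence}\quad\big\|\mathbf E[e_0|Z_{\mathcal V_r}]\big\|_2\le C(\sqrt{\gamma_r}+r^{-\beta}). \tag{4.2}$$

For a finite set $F$ and $x\notin F$, let $X_{F,x}$ be the residual of the linear regression of $Z_x$ on $Z_F$, normalized to have variance one. Set

$$\rho_F(x,y)=\mathbf EX_{F,x}X_{F,y},\qquad V_{F,x}=\mathbf E[X_{F,x}^2|Z_F].$$

We abbreviate $F\cup\{y\}$ to $Fy$. By (4.1), unnormalized residuals have variance in $[f_-,1]$. Thus, for distinct $x,y,z\notin F$ and $\rho=\rho_F(x,y)$,

$$X_{F,x}=\rho X_{F,y}+\sqrt{1-\rho^2}\,X_{Fy,x},\qquad 1-\rho^2\ge f_-, \tag{4.3}$$

$$|\rho_{Fy}(x,z)|\ge|\rho_F(x,z)-\rho_F(x,y)\rho_F(y,z)|. \tag{4.4}$$

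The projection $\Pi$ of $Z_x$ on the span of $Z_F$ has variance at most $f_-^{-1}\sum_{i\in F}\varrho(x-i)^2$. So, if $\mathrm{dist}(x,F)\ge t$,

$$\|X_{F,x}-Z_x\|_2\le2\|\Pi\|_2\le C\sum_{\|v\|\ge t}|\varrho(v)|\le Ct^{-\beta}. \tag{4.5}$$

Finally, let $\mathbf e$ be the first coordinate vector. Fix a linear form $\ell$ that is injective on $\mathbb Z^N$, with $\ell(\mathbf e)=1$. We write $x\prec y$ if $\ell(x)<\ell(y)$, and extend this notation to sets elementwise.

### 4.2 General results

Assume (**H1**) and (**H2**). We first show that a small gain makes finite regressions nearly linear. Put $\eta(h)=h^{N/2}(\sqrt{\gamma_r}+r^{-\beta})$.

**Proposition 4.1** *If $1\le h\le r/4$, $F\subset B_h$ and $x,y\in B_h-F$, then*

$$\big\|\mathbf E[X_{F,x}|Z_F]\big\|_2\le C\eta(h)\quad\text{and}\quad|\rho_F(x,y)|\,\|V_{F,x}-V_{F,y}\|_1\le C\eta(h).$$

**Proof of Proposition 4.1** Write $X_{F,x}=\sum_{i\in B_h}c_iZ_i=\sum_jg(j)e_j$, where $g=\varrho*c$. Then $g(j)=\mathbf EX_{F,x}Z_j$ vanishes on $F$, and $\sum|c_i|\le Ch^{N/2}$ by (4.1).

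If $j\in B_{r/2}-F$, then $F\subset j+\mathcal V_r$, so (4.2) bounds $\|\mathbf E[e_j|Z_F]\|_2$. Moreover $\sum_j|g(j)|\le Ch^{N/2}$ and $\sum_{\|j\|>r/2}|g(j)|\le Ch^{N/2}r^{-\beta}$. This proves the first bound.

For $x\ne y$, apply it to $(Fy,x)$. By (4.3) and the Cauchy-Schwarz inequality,

$$\big\|\mathbf E[X_{F,x}X_{F,y}|Z_F]-\rho_F(x,y)V_{F,y}\big\|_1\le C\eta(h).$$

Exchanging $x$ and $y$ gives the second bound. ■

The next result is the one that fails for an autoregression of order one. Its constants do not depend on $F$.

**Proposition 4.2** *There are $\kappa\in]0,\min(1/2,f_-)]$ and $D<\infty$ with the following property. For every finite $F\prec x$, there are sites $y,z\in x+B_D$ such that $x\prec y\prec z$ and*

$$|\rho_F(x,y)|\ge\kappa,\qquad|\rho_{Fy}(x,z)|\ge\kappa.$$

**Proof of Proposition 4.2** We may take $x=0$.

*Step 1: one correlated site.* Let $U=Z_0-\sum_{i\in F}c_iZ_i$ be the unnormalized residual. Put $g(y)=\mathbf EUZ_y$ and $g_+=(\sum_{y\succ0}g(y)^2)^{1/2}$. The reflected variable $\check U=Z_0-\sum_{i\in F}c_iZ_{-i}$ has the same variance as $U$. Since $F$ and $-F$ are disjoint,

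$$2f_-|c|^2\le\|U-\check U\|_2^2=2\sum_{i\in F}c_ig(-i)\le2|c|g_+.$$

Thus $|c|\le g_+/f_-$. As $\varrho=g+\varrho*c$, we get

$$0<\Big(\sum_{y\succ0}\varrho(y)^2\Big)^{1/2}\le(1+f_+/f_-)\,g_+.$$

To localize $g$, write $g=\varrho*c'$, where $c'=\mathbf 1_{\{0\}}-c$ has norm at most $f_-^{-1/2}$. Let $w(y)=\min(1,\|y\|/D_0)$. Then $wg=\varrho*(wc')+k$, where

$$|k|\le|c'|\sum_v|\varrho(v)|\min(1,\|v\|/D_0)\le CD_0^{-\beta}.$$

The vector $wc'$ is carried by $F$, where $g$ vanishes. Therefore $0=\langle wc',wg\rangle\ge f_-|wc'|^2-|wc'||k|$, which gives $|wg|\le(1+f_+/f_-)|k|$. For a large constant $D_0$, at least half of $g_+^2$ thus comes from $B_{D_0}$. Hence some $y\succ0$ in $B_{D_0}$ satisfies $|\rho_F(0,y)|\ge|g(y)|\ge\kappa_0$, for a constant $\kappa_0>0$.

*Step 2: failure of multiplicativity.* There are $u,v\succ0$ with $\varrho(u)\ne0$ and $\varrho(u+v)\ne\varrho(u)\varrho(v)$.

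Indeed, suppose not, and let $u$ maximize $|\varrho|$ among the lags $\succ0$. If $0\prec v\prec u$ and $\varrho(v)\neq0$, then $|\varrho(u)|=|\varrho(v)\varrho(u-v)|<|\varrho(v)|$, which is impossible. Every lag $\succ0$ is of the form $ju+v$ with $j\ge0$ and $0\preceq v\prec u$, and its correlation is $\varrho(u)^j\varrho(v)$. So $\varrho$ is geometric on $\mathbb Zu$ and vanishes elsewhere, contrary to (**H2**).

*Step 3: conclusion.* Iterating Step 1 with the same $F$ gives sites $0=x_0\prec x_1\prec\dots\prec x_J$ with $|\rho_F(x_j,x_{j+1})|\ge\kappa_0$. The steps belong to $B_{D_0}$, so each raises $\ell$ by at least a fixed amount. Append $x_{J+1}=x_J+u$ and $x_{J+2}=x_{J+1}+v$, and write $\rho_{jl}=\rho_F(x_j,x_l)$. By (4.5) and Step 2, there are constants $J\ge1$ and $a\in]0,\kappa_0]$, independent of $F$, such that

$$|\rho_{J,J+1}|\ge a,\qquad|\rho_{J,J+2}-\rho_{J,J+1}\rho_{J+1,J+2}|\ge a.$$

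Put $\kappa=(a/4)^{J+1}$ and $d_{jl}=\rho_{0l}-\rho_{0j}\rho_{jl}$. Suppose that no pair $1\le j<l\le J+2$ satisfies both $|\rho_{0j}|\ge\kappa$ and $|d_{jl}|\ge\kappa$. By induction, $|\rho_{0j}|\ge(a/2)^j$ for $1\le j\le J+1$. Consequently, all these $|d_{jl}|$ are smaller than $\kappa$. But

$$\rho_{0J}(\rho_{J,J+2}-\rho_{J,J+1}\rho_{J+1,J+2})=d_{J+1,J+2}-d_{J,J+2}+d_{J,J+1}\rho_{J+1,J+2},$$

so that $a(a/2)^J\le3\kappa$, a contradiction. We conclude by (4.4), decreasing $\kappa$ if necessary. ■

**Proposition 4.3** *There are constants $t_1,h_1$ such that, if $h_1\le h\le r/8$, $F\cup\{x,y\}\subset B_h$, $F\prec x$ and $\ell(y)\ge\ell(x)+t_1$, then*

$$\|V_{F,x}-V_{F,y}\|_1\le Ch\,\eta(h).$$

**Proof of Proposition 4.3** Let $P=\{i:\ell(i)\ge\ell(x)+t_1\}$. By (**H2**), each coordinate vector is a finite sum of lags with nonzero correlation. By (4.5), if $t_1$ is large, any two nearest neighbors in $P$ are therefore joined by a path of bounded length whose consecutive sites satisfy $|\rho_F|\ge c$.

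Repeated use of Proposition 4.2 gives a path of the same kind from $x$ to some $x'\in P$. Join $x'$ to $y$ by a shortest nearest neighbor path that makes its $\ell$-increasing steps first, so that it stays in $P$.

Altogether we obtain at most $Ch$ steps with $|\rho_F|\ge c$, inside $B_{2h}$ if $h_1$ is large. It remains to apply Proposition 4.1 to each step. ■

### 4.3 Doubling the number of Gaussian moments

Recovering tails and higher moments from the two regressions of a correlated pair is an idea of Bryc and Plucińska (see [5] and [3]). We need a version that tolerates errors and nearly doubles the number of moments at each step.

Fix a box $Q=o+B_R$ and a finite set $F_*\prec Q$. Fix also an event $\mathcal E$ and a random variable $\Lambda$ bounded away from zero, both $\sigma(Z_{F_*})$-measurable. Write

$$\|U\|'=\mathbf E[|U|\mathbf 1_{\mathcal E}],\qquad\mathbf P'=\mathbf P(\cdot\cap\mathcal E).$$

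A pair $(F,x)$ is *admissible* if $F_*\subset F\subset F_*\cup Q$ and $x\in Q-F$. We then put $\xi_{F,x}=X_{F,x}/\sqrt\Lambda$.

Let $H_j$ be the Hermite polynomials, defined by $\sum_jH_j(x)t^j/j!=e^{tx-t^2/2}$. Let $\mu_j$ be the standard Gaussian moments. If $g$ is standard Gaussian, then $H_j(x)=\mathbf E(x+ig)^j$ and $x^k=\mathbf EH_k(x+g)$. Hence

$$|H_j(x)|\le(|x|+\sqrt j)^j,\qquad x^k=\sum_{j=0}^k\binom kj\mu_{k-j}H_j(x). \tag{4.6}$$

For $1\le T\le\infty$ and $\mathcal F\supset\sigma(Z_{F_*})$, we say that $\xi$ is *$(k,T,\delta)$-normal given $\mathcal F$* if

$$\|\xi\mathbf 1_{(|\xi|>T)}\|'\le\delta\quad\text{and}\quad\big\|\mathbf E[H_j(\xi)\mathbf 1_{(|\xi|\le T)}|\mathcal F]\big\|'\le\delta j^{j/2},\quad1\le j\le k.$$

The first inequality is called the *tail condition*. We set $K=2/\kappa\ge4$.

**Proposition 4.4** *Let $L\ge2$. Assume that, for every admissible pair,*

*(a) $\|\mathbf E[\xi_{F,x}|Z_F]\|'\le e^{-L}$;*

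*(b) $\|\mathbf E[\xi_{F,x}^2|Z_F]-1\|'\le e^{-L}$ whenever some $z\in Q$, possibly equal to $x$, satisfies $F\prec z$ and $|\rho_F(x,z)|\ge\kappa$.*

*Let $i\ge0$ and $m=2^i+1\le L$. If $(F,x)$ is admissible, $F\prec x$ and $\|x-o\|\le R-(i+1)D$, then $\xi_{F,x}$ is $(m,T_m,\delta_m)$-normal given $Z_F$, where*

$$T_m=\sqrt m\,K^{5\sqrt{L/m}},\qquad\delta_m=\exp(-L+C_1\sqrt{mL}),$$

*and $C_1$ depends only on $\kappa$.*

The proof uses two lemmas, established at the end of this paragraph. In both, $|\rho|\ge\kappa$, $\bar\rho^2=1-\rho^2\ge\kappa$, and four random variables are related by

$$X=\rho Y+\bar\rho X',\qquad Y=\rho X+\bar\rho Y'.$$

Normality of $X'$ is understood given $\mathcal F\vee\sigma(Y)$, and that of $Y'$ given $\mathcal F\vee\sigma(X)$. With $S=\max(|X|,|Y|)$, one has

$$\min(|Y|,|X'|)\ge S/K\quad\text{or}\quad\min(|X|,|Y'|)\ge S/K. \tag{4.7}$$

Indeed, suppose that $S=|X|$. Then $|X'|\ge(1-|\rho|)S\ge S/K$. If in addition $|Y|<S/K$, then $|Y'|\ge|Y-\rho X|\ge S/K$.

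**Lemma 4.1** *Let $p\ge2$ be even. If $X'$ and $Y'$ are $(p,T,\delta)$-normal, then for every integer $s\ge0$,*

$$\mathbf P'(S>K^{s+1}\sqrt p)\le e^{-ps^2/2}+8\delta.$$

**Lemma 4.2** *Let $\tau\ge2$, $T=\tau\sqrt m$ and $1\le k_1,k_2\le m$. Assume that $X'$ is $(k_1,T,\delta)$-normal, that $Y'$ is $(k_2,T,\delta)$-normal, and that $X,Y$ satisfy the tail condition. Then $X$ is $(k_1+k_2-1,T,\tau^{Cm}\delta)$-normal given $\mathcal F$, where $C$ depends only on $\kappa$.*

For such $T$, (4.6) and the inequality $(m/j)^j\le e^m$ give

$$\sup_{|x|\le T}|H_j(x)|\le(2T)^j\le\tau^{Cm}j^{j/2},\qquad1\le j\le2m. \tag{4.8}$$

**Proof of Proposition 4.4** Given $(F,x)$, choose $y,z$ by Proposition 4.2 and put

$$X=\xi_{F,x},\quad Y=\xi_{F,y},\quad X'=\xi_{Fy,x},\quad Y'=\xi_{Fx,y}.$$

*The case $m=2$.* By (a) and (b), $X'$ and $Y'$ are $(2,\infty,e^{-L})$-normal. Take $s=\lceil\sqrt L\rceil$ and $t=K^{s+1}\sqrt2$. Lemma 4.1 gives $\mathbf P'(S>t)\le9e^{-L}$. By (4.7) and (b),

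$$\|S^2\mathbf 1_{(S>Kt)}\|'\le K^2\big\|X'^2\mathbf 1_{(|Y|>t)}+Y'^2\mathbf 1_{(|X|>t)}\big\|'\le20K^2e^{-L}.$$

Since $Kt\le T_2$ and $X$ satisfies (a) and (b), it is $(2,T_2,Ce^{-L})$-normal.

*From $m$ to $m'=2m-1\le L$.* Put $T=2T_m=\tau\sqrt m$, and note that $\tau^m\le e^{C\sqrt{mL}}$. In this step, $\delta$ stands for any bound of the form $\delta_me^{C\sqrt{mL}}$, where $C$ depends on $\kappa$ but not on $C_1$.

The induction hypothesis applies to $\xi_{F,x}$, $\xi_{Fx,y}$ and $\xi_{Fxy,z}$. By (4.8), these three variables are $(m,T,\delta)$-normal. Every other residual used below is a combination of them with a unit coefficient vector. It is thus bounded by $\sqrt3$ times their largest absolute value, and satisfies the tail condition at level $T=2T_m$ with bound $6\delta_m$. In particular, by (a), $\xi_{Fyz,x}$ is $(1,T,\delta)$-normal.

Apply Lemma 4.2 to the pair $(\xi_{Fy,x},\xi_{Fy,z})$ given $Z_{Fy}$, with $(k_1,k_2)=(1,m)$. It shows that $X'$ is $(m,T,\delta)$-normal. Apply it again to $(X,Y)$ given $Z_F$, with $(k_1,k_2)=(m,m)$. It shows that $X$ is $(m',T,\delta)$-normal.

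It remains to lower the truncation level. Let $p$ be the largest even integer not exceeding $m$, and $s=\lceil\sqrt{2L/p}\rceil$. Since $m'\le\min(3p,L)$, we have $s+1\le5\sqrt{L/m'}$. Lemma 4.1 then gives $\mathbf P'(|X|>T_{m'})\le\delta$. As $T_{m'}\le T$, (4.8) shows that $X$ is $(m',T_{m'},\delta)$-normal. Finally $m'\ge3m/2$, so $\delta\le\delta_{m'}$ if $C_1$ is large enough. ■

**Proof of Lemma 4.1** By (4.6),

$$\mathbf E[X'^p\mathbf 1_{(|X'|\le T)}|\mathcal F,Y]\le p^{p/2}(1+U),\qquad\text{with }U\ge0,\ \|U\|'\le2^p\delta.$$

Let $t=K^s\sqrt p$ with $s\ge1$, and $P_s=\mathbf P'(S>t)$. Markov's inequality gives

$$\mathbf P'(|Y|>t,|X'|>t)\le\delta+K^{-sp}(P_s+2^p\delta).$$

The same bound holds for $(X,Y')$. By (4.7),

$$P_{s+1}\le2K^{-sp}P_s+4\delta\le e^{-sp}P_s+4\delta.$$

Iterating from $P_1\le1$ proves the lemma. ■

**Proof of Lemma 4.2** Expand $\exp(sX+tY-(s^2+2\rho st+t^2)/2)$ first in terms of $(Y,X')$, then in terms of $(X,Y')$. The coefficients of $s^at^b$ give, with $k=a+b$,

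$$\sum_{j=0}^a\binom aj\rho^{a-j}\bar\rho^jH_{k-j}(Y)H_j(X')=\sum_{j=0}^b\binom bj\rho^{b-j}\bar\rho^jH_{k-j}(X)H_j(Y').$$

Let $a\le k_1$ and $b\le k_2$. Multiply this identity by the indicator that all four variables lie in $[-T,T]$. In each term, then keep only the restrictions on the variables that occur in it. By (4.8), this changes each product of Hermite polynomials by at most $4\delta(2T)^k$ in $\|\cdot\|'$.

For $j\ge1$, the normality assumptions bound the conditional expectation of the resulting product, given $\mathcal F$, by $\delta(2T)^k$. Put $u=\mathbf E[H_k(X)\mathbf 1_{(|X|\le T)}|\mathcal F]$, and define $w$ likewise from $Y$. We have shown that

$$\|\rho^aw-\rho^bu\|'\le10\delta(4T)^k.$$

Every $1\le k\le k_1+k_2-1$ can be written as $a+b$ with $0\le a<k_1$ and $1\le b\le k_2$. Use the last bound for $(a,b)$ and for $(a+1,b-1)$, and eliminate $w$. This gives

$$|\rho|^{b-1}(1-\rho^2)\|u\|'\le20\delta(4T)^k,$$

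and (4.8) completes the proof. ■

### 4.4 Proof of Theorem 2.1

Since $\Delta_A\le2\sqrt d$, we may assume that $\theta$ is small. Put

$$n=\lfloor\theta^{-\beta/(2N+6)}\rfloor,\qquad h=2n^2,\qquad L=\tfrac\beta4\log n,\qquad R=\lceil L\rceil.$$

Then $h\le r/8$, $h\,\eta(h)\le C/n$, and $L$ is of the order of $\log(1/\theta)$.

*Step 1: choice of the scale.* We use a pigeonhole argument of the kind known as pinning (see Montanari [12]). Let $Q_j=jn\mathbf e+B_R$ and $F_j=Q_1\cup\dots\cup Q_j$, with $F_0=\emptyset$. Let $y^*=(n^2+n)\mathbf e$. For large $n$ we have $Q_1\prec\dots\prec Q_n\prec y^*$. By Proposition 4.3 and (4.5),

$$\big\|V_{F,x}-\mathbf E[Z_{y^*}^2|Z_F]\big\|_1\le Cn^{-\beta}\qquad\text{if }Fx\subset F_n\text{ and }F\prec x. \tag{4.9}$$

The sequence $\Lambda_j=\mathbf E[Z_{y^*}^2|Z_{F_j}]$ is a nonnegative martingale of mean one. Taylor's formula gives

$$\mathbf E\log(1+\Lambda_{j-1})-\mathbf E\log(1+\Lambda_j)\ge\frac12\,\mathbf E\frac{(\Lambda_{j-1}-\Lambda_j)_+^2}{(1+\Lambda_{j-1})^2}.$$

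The left-hand sides sum to at most $\log2$, so one of them, with $j\le n$, is at most $1/n$. For this $j$, put

$$o=jn\mathbf e,\quad F_*=F_{j-1},\quad\Lambda=\Lambda_{j-1},\quad\mathcal E=[1/L\le\Lambda\le L].$$

The martingale property yields

$$\|\Lambda_j-\Lambda\|'=2\|(\Lambda-\Lambda_j)_+\|'\le CLn^{-1/2}. \tag{4.10}$$

We use Paragraph 4.3 with $Q=Q_j$ and the scale $\max(\Lambda,1/L)$, which equals $\Lambda$ on $\mathcal E$. Condition (a) follows from Proposition 4.1. For $F,x,z$ as in (b), Proposition 4.1, (4.9) and (4.10) give

$$\|V_{F,x}-\Lambda\|'\le\|V_{F,x}-V_{F,z}\|_1+\|V_{F,z}-\Lambda\|'\le C(n^{-\beta}+Ln^{-1/2}).$$

Dividing by $\Lambda$ costs at most a factor $L$. Since $e^{-L}=n^{-\beta/4}$, condition (b) holds for large $n$.

*Step 2: characteristic functions.* Fix $c_0\in]0,1/4]$ with $C_1\sqrt{c_0}\le1/2$. Take the largest $m=2^i+1\le c_0L$, and let $p=m-1$. Then $\delta_m\le e^{-L/2}$ and $A\subset B_{R-(i+1)D}$.

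Enumerate $o+A$ as $x_1\prec\dots\prec x_d$. Let $X_l$ and $\xi_l$ be the residuals attached to the pair $(F_*x_1\dots x_{l-1},x_l)$, and let $\mathcal F_l$ be the corresponding $\sigma$-field. By Proposition 4.4 and (4.6), for $0\le k\le p$,

$$\big\|\mathbf E[\xi_l^k\mathbf 1_{(|\xi_l|\le T_m)}|\mathcal F_l]-\mu_k\big\|'\le(2\sqrt p)^k\delta_m.$$

Expand $e^{itx}$ with remainder at most $|tx|^p/p!$, and use $\mu_p/p!\le(e/p)^{p/2}$. For $|t|\le\sqrt p/2$, we get

$$\big\|\mathbf E[e^{it\xi_l}|\mathcal F_l]-e^{-t^2/2}\big\|'\le\delta_m(1+e^p)+2(e/4)^{p/2}\le Ce^{-cL}.$$

Conditioning successively, the vector $\xi=(\xi_1,\dots,\xi_d)$ satisfies

$$\big\|\mathbf E[e^{i\langle t,\xi\rangle}|Z_{F_*}]-e^{-|t|^2/2}\big\|'\le Ce^{-cL},\qquad|t|\le c_1\sqrt L. \tag{4.11}$$

*Step 3: smoothing.* Let $X=(X_1,\dots,X_d)$, and let $g$ be an independent standard Gaussian vector. We claim that

$$W(X,\sqrt\Lambda\,g)\le C/\sqrt L. \tag{4.12}$$

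Take a 1-Lipschitz function $\phi$ with $\phi(0)=0$. The event $[\Lambda>L]$ has probability at most $1/L$. By (4.9), $\mathbf E[|X|^2\mathbf 1_{(\Lambda<1/L)}]\le C/L$. By the Cauchy-Schwarz inequality, the complement of $\mathcal E$ therefore contributes at most $C/\sqrt L$ to each of $\mathbf E|\phi(X)|$ and $\mathbf E|\phi(\sqrt\Lambda g)|$.

On $\mathcal E$, we have $X=\sqrt\Lambda\,\xi$. Let $\zeta$ be an independent square integrable vector whose characteristic function vanishes for $|t|\ge c_1$. Adding $\zeta/\sqrt L$ to both $\xi$ and $g$ changes the expectations by at most $C/\sqrt L$, because $\mathbf E\sqrt\Lambda\le1$.

Let $p_1,p_2$ be the conditional densities of the two smoothed vectors given $Z_{F_*}$. By Fourier inversion and (4.11), $\|p_1(u)-p_2(u)\|'\le CL^{d/2}e^{-cL}$ for all $u$. Both vectors have bounded second moments under $\mathbf P'$, by (b). Splitting the integral at $|u|=L$, we bound the remaining difference by

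$$\sqrt L\int|u|\,\|p_1(u)-p_2(u)\|'\,du\le C\sqrt L\,\big(L^{3d/2+1}e^{-cL}+L^{-1}\big).$$

This proves (4.12).

Finally, $Z_{o+A}=\Pi+\Gamma X$, where $\Pi$ is the projection on the span of $Z_{F_*}$ and $\Gamma$ is a deterministic matrix of norm at most $\sqrt d$. By (4.5), $\|\Pi\|_2\le Cn^{-\beta}$. Likewise, $G_A$ has the law of $\Pi'+\Gamma g$, where $\Pi'$ is an independent centered Gaussian vector with the covariance of $\Pi$. By stationarity and (4.12),

$$W(Z_A,\sqrt\Lambda\,G_A)\le C/\sqrt L.\qquad■$$

### 4.5 Proof of Theorem 2.2

The construction is inspired by randomized Gaussian rounding (Peikert [13]) and by the use of band-limited densities in quantization theory (Widrow and Kollár [15]).

**Lemma 4.3** *Let $p$ be a probability density in the Schwartz class, with mean zero and variance $s^2\le2f_-/3$. Let $k:\mathbb R\to[0,2]$ be such that, for every $g$, the function $z\mapsto p(z-g)k(z)$ is a density with mean $g$ and variance $s^2$. Let $G'$ be a centered stationary Gaussian field with spectral density $f-s^2$. Given $G'$, draw the $Z_i$ independently, with densities $p(z-G'_i)k(z)$. Then $Z$ is strictly stationary with correlation $\varrho$, and*

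$$\gamma_\infty\le C\int_{(p>0)}\Big(\frac{p'(x)}{p(x)}+\frac x{s^2}\Big)^2p(x)\,dx,\qquad\alpha(t)\le C\sum_{\|v\|\ge t}|\varrho(v)|.$$

**Proof of Lemma 4.3** The claims on stationarity and correlation are immediate. Put $U_i=Z_i-G_i'$ and $w(x)=p'(x)/p(x)+x/s^2$. Let $\Psi$ be a bounded function of $Z_F$, where $F$ is finite and $0\notin F$.

The function $\mathbf E[\Psi|G']$ is smooth in $G'_F$, with bounded partial derivatives $\mathbf E[\Psi(U_i/s^2-w(U_i))|G']$. For $i\ne0$, the covariance of $\sum_vq(v)G'_v$ and $G_i'$ is $-s^2q(i)$. Gaussian integration by parts gives

$$\mathbf E\Big[\Psi\sum_vq(v)G'_v\Big]=-\sum_{i\in F}q(i)\,\mathbf E\big[\Psi\,(U_i-s^2w(U_i))\big].$$

Since $\mathbf E\Psi U_i=0$ for $i\notin F$, it follows that

$$\mathbf E\Psi e_0=s^2\sum_{i\in F}q(i)\,\mathbf E[\Psi w(U_i)].$$

The density of $U_i$ is at most $2p$, and $q$ is summable. The bound on $\gamma_\infty$ follows by duality in $L_2$.

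By conditional independence, $\alpha(t)$ is at most the maximal correlation between $G_0'$ and $(G'_i)_{\|i\|\ge t}$. For Gaussian families this equals the maximal linear correlation (Kolmogorov and Rozanov [11]), which is bounded as in (4.5). ■

We now prove the theorem. Put $s_0^2=f_-/2$. Let $\chi$ be a smooth even function, equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $[-1/4,1/4]$. For large $\lambda$, let $\psi$ be the real function of unit $L_2$ norm whose Fourier transform is a positive multiple of $e^{-s_0^2t^2}\chi(t/\lambda)$. Take

$$p=\psi^2,\qquad k(z)=1+\cos\lambda z.$$

The Fourier transform of $p$ vanishes for $|t|\ge\lambda/2$. Hence multiplication by $k$ changes neither the mass nor the moments of any translate of $p$.

In every Schwartz seminorm, $\psi$ is within $O(e^{-c\lambda^2})$ of the normalized multiple of $e^{-x^2/(4s_0^2)}$. Thus $s^2=s_0^2+O(e^{-c\lambda^2})$, and Lemma 4.3 gives

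$$\gamma_\infty\le C\int\big(2\psi'(x)+x\psi(x)/s^2\big)^2dx\le Ce^{-c\lambda^2}.$$

The third absolute moment of $Z_0$ stays bounded, so (**H3**) also holds uniformly in $\lambda$.

Let $\varphi_0$ be the characteristic function of the convolution of $p$ with the law of $G'_0$. The characteristic function of $Z_0$ is

$$\varphi_0(t)+\tfrac12\big(\varphi_0(t+\lambda)+\varphi_0(t-\lambda)\big).$$

It equals $1/2$ at $\lambda$ and $0$ at $\lambda/2$. That of $\sqrt\Lambda G_0$ is nonincreasing on $\mathbb R^+$. The test function $\cos\lambda z-\cos(\lambda z/2)$ has Lipschitz constant at most $3\lambda/2$, so $\Delta_{\{0\}}\ge1/(3\lambda)$. It remains to take $\lambda=C\sqrt{\log(1/\theta)}$. ■

### 4.6 Proofs of Theorems 3.1 and 3.2

We use Davydov's inequality (see Doukhan [7]). If the $\sigma$-fields of $U$ and $U'$ have mixing coefficient $\alpha$, and $1/p+1/p'<1$, then

$$|\mathrm{Cov}(U,U')|\le8\alpha^{1-1/p-1/p'}\|U\|_p\|U'\|_{p'}.$$

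**Proof of Theorem 3.1** We may again assume that $\theta$ is small, and we keep the notation of Paragraph 4.4. The site $y^*$ is at distance at least $n/2$ from $F_*$. Davydov's inequality, applied to $Z_{y^*}^2$ and the sign of $\Lambda-1$, gives

$$\|\sqrt\Lambda-1\|_2^2\le\|\Lambda-1\|_1\le Cn^{-c}.$$

The bound on $W(Z_A,G_A)$ follows. Moreover, $\mathbf P(\mathcal E)\ge1-Cn^{-c}$ and $\|Z_{o+A}-\Gamma\xi\|'\le Cn^{-c}$, while $\Gamma\Gamma^T$ is within $Cn^{-c}$ of the covariance of $G_A$. The second assertion is now a consequence of (4.11). ■

**Proof of Theorem 3.2** The cumulant is bounded under (**H4**), so we may assume that $\gamma_\infty\le\theta$ with $\theta>0$ small. Let $A=\{i_1,\dots,i_k\}$, and fix $m=2^i+1\ge k$. In Paragraph 4.3, take $F_*=\emptyset$, $o=0$, $\Lambda=1$ and the sure event for $\mathcal E$. Take a constant $R$ such that $A\subset B_{R-(i+1)D}$.

By Davydov's inequality, $\varrho$ decays exponentially. Let $h=\lceil C\log(1/\theta)\rceil$ with $C$ large, and $y=h\mathbf e$. By (4.5) and Davydov's inequality, $\|V_{F,y}-1\|_1\le\theta$ for all $F\subset B_R$. Propositions 4.1 and 4.3, with $r=\infty$, then give (a) and (b) with

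$$e^{-L}=\theta^{1/2}(\log(1/\theta))^C.$$

Consequently $\delta_m=\theta^{1/2-o(1)}$ and $T_m=\theta^{-o(1)}$.

Define $\xi_1,\dots,\xi_d$ as before. Consider a product $H_{j_1}(\xi_1)\cdots H_{j_l}(\xi_l)$ of degree at most $k$, with $j_l\ge1$. Restrict it to the event where $|\xi_1|,\dots,|\xi_l|\le T_m$. By conditioning on $\mathcal F_l$ and Proposition 4.4, its expectation is at most $CT_m^k\delta_m$ in absolute value. The complementary event has probability at most $d\delta_m$. By Hölder's inequality and (**H4**), it contributes $\theta^{1/2-o(1)}$.

Thus the moments of $Z_A$ up to order $k$ differ from those of $G_A$ by at most $\theta^{1/2-o(1)}$. The same holds for the cumulants, which are polynomials in the moments. Letting $\theta$ decrease to $\gamma_\infty$ proves the inequality.

For the last assertion, let $p_0$ be the $\mathcal N(0,f_-/2)$ density. Choose a smooth, odd, compactly supported function $u$ with $\int xu(x)p_0(x)dx=0$ and $\int x^3u(x)p_0(x)dx=1$. Apply Lemma 4.3 with $p=p_0(1+tu)$ and the constant multiplier $1$. For small $t$, the resulting fields satisfy (**H4**) with fixed constants, $\mathbf EZ_0^3=t$, and $\gamma_\infty\le Ct^2$. ■

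## References

[1] Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality, arXiv:2610.24115.

[2] Biau, G. and Cadre, B. (2004). Nonparametric spatial prediction, *Statistical Inference for Stochastic Processes*, **Vol. 7**, pp. 327–349.

[3] Bryc, W. (1995). *The Normal Distribution: Characterizations with Applications*, Lecture Notes in Statistics, Springer–Verlag, New York.

[4] Bryc, W. (2001). Stationary random fields with linear regressions, *The Annals of Probability*, **Vol. 29**, pp. 504–519.

[5] Bryc, W. and Plucińska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments, *Sankhyā A*, **Vol. 47**, pp. 166–173.

[6] Calmon, F.P., Polyanskiy, Y. and Wu, Y. (2018). Strong data processing inequalities for input constrained additive noise channels, *IEEE Transactions on Information Theory*, **Vol. 64**, pp. 1879–1892.

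[7] Doukhan, P. (1994). *Mixing: Properties and Examples*, Lecture Notes in Statistics, Springer–Verlag, New York.

[8] Gröchenig, K. (2010). Wiener's lemma: theme and variations, in *Four Short Courses on Harmonic Analysis*, Birkhäuser, Boston.

[9] Hammersley, J.M. (1967). Harnesses, *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, **Vol. 3**, pp. 89–117.

[10] Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1965). On a characterization of the normal law based on a property of the sample average, *Sankhyā A*, **Vol. 27**, pp. 405–406.

[11] Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes, *Theory of Probability and its Applications*, **Vol. 5**, pp. 204–208.

[12] Montanari, A. (2008). Estimating random variables from random sparse observations, *European Transactions on Telecommunications*, **Vol. 19**, pp. 385–403.

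[13] Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices, in *Advances in Cryptology – CRYPTO 2010*, Springer, Berlin, pp. 80–97.

[14] Sapogov, N.A. (1951). The stability problem for a theorem of Cramér, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, **Vol. 15**, pp. 205–218.

[15] Widrow, B. and Kollár, I. (2008). *Quantization Noise*, Cambridge University Press, Cambridge.

[16] Williams, D. (1973). Some basic theorems on harnesses, in *Stochastic Analysis*, Wiley, London, pp. 349–363.
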